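# Minimax Regret for the Contextual Bandit Problem with Piled Rewards, Per-Action Weights and Adaptive Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the contextual bandit problem in which $K$ actions share a $d$-dimensional context, each action has its own linear payoff function, and rewards arrive in $T$ piles of size $n$. Huang and Lin proved a regret bound of $\tilde O(n\sqrt{dKT})$ for contexts fixed in advance. We let the contexts depend on the entire past and determine the minimax regret up to logarithmic factors, for all $n$, $T$, $K$ and all $d$ above a constant multiple of $\ln K$. For long horizons it is

$$\min\{K^{1/4},\sqrt d\}\sqrt{dKnT}\;+\;n\sqrt{d\min\{d,K\}}\;+\;\min\{nK\sqrt d,\;n^{2/3}dK\}.$$

The upper bound is attained in polynomial time by a new algorithm, Linear Upper Confidence Bound with Hindsight Constraints (LinUCBHC). The lower bound shows that adaptive contexts and piled rewards together can be polynomially more costly than either alone.

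**Keywords:** contextual bandit, piled rewards, adaptive contexts, minimax regret

## 1 Introduction

In the contextual bandit problem (CBP), an algorithm repeatedly sees a context, picks one of $K$ actions, and learns the reward of that action only. A common model gives every action its own weight vector in $\mathbb R^d$. The standard algorithm for this model is LinUCB [13, 7], which adds an uncertainty bonus to a ridge regression estimate.

Huang and Lin [11] introduced the *piled-reward setting*, motivated by an ad exchange that reports clicks only after every $n$ visits. For $T$ piles and $N=nT$ steps, their main theorems bound the regret by $\tilde O(n\sqrt{dKT})$. The pile size multiplies the usual rate $\sqrt{dKN}$ by $\sqrt n$. The proof also relies on the independence device of [4, 7], which needs *oblivious* contexts, that is, contexts fixed in advance. Yet the exchange that holds the rewards also supplies the contexts, so it is natural to allow *adaptive* contexts.

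Later work mostly concerns a model with one weight vector and one context per action. For oblivious contexts, Han et al. [10] made the cost of piles additive, leaving a factor $\sqrt d$ between their upper and lower bounds. Chan et al. [6] obtained an additive cost with confidence ellipsoids [1], which tolerate adaptive contexts. For adaptive contexts and immediate rewards, Jin [12] improved on SquareCB [9] and proved a matching lower bound. His algorithms are not polynomial-time, and his lower bound needs a different context for each action. Sharp results for delayed rewards are known when the action set is fixed [14].

The table lists the resulting upper bounds in our model, without logarithms, for $T\ge dK$ and $N\ge d^2K$. For [9, 10, 12] we stack the weight vectors in dimension $dK$ and disregard the larger norm of the stacked vector.

| Source | Contexts | Regret |
|---|---|---|
| Huang and Lin [11] | oblivious | $\sqrt n\sqrt{dKN}$ |
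| Han et al. [10] | oblivious | $\sqrt{dKN}+ndK$ |
| One ellipsoid per action [1, 6] | adaptive | $\sqrt d\sqrt{dKN}+ndK$ |
| SquareCB [9], $n=1$ only | adaptive | $\sqrt K\sqrt{dKN}$ |
| Jin [12], $n=1$ only | adaptive | $K^{1/4}\sqrt{dKN}$ |
| **This paper (tight)** | adaptive | $\min\{K^{1/4},\sqrt d\}\sqrt{dKN}+n\sqrt{d\min\{d,K\}}+\min\{nK\sqrt d,n^{2/3}dK\}$ |

In this paper, we find the minimax regret of the piled-reward setting with adaptive contexts, for short horizons as well as long ones. As an example, take $K=d$, $T=d^2$ and $n=d^3$. The earlier bounds for piles in the table are then all of the trivial order $N=d^5$, while the minimax regret is $\tilde\Theta(d^4)$. For oblivious contexts, we deduce a bound that is never worse than those of [10, 11], up to logarithms.

Section 2 sets up the problem and Section 3 presents LinUCBHC. Section 4 proves the upper bound, the lower bound, and the consequences for oblivious contexts. Section 5 concludes.

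## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$, $a\wedge b=\min\{a,b\}$ and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$.

There are $K\ge2$ actions with hidden vectors $\mathbf u_a\in\mathbb R^d$, where $\|\mathbf u_a\|\le1$. The $N=nT$ steps form $T$ rounds of $n$ steps. At step $s$ the environment shows a context $\mathbf x_s$ with $\|\mathbf x_s\|\le1$, and the algorithm draws an action $a_s$ from a distribution $p_s$. The reward $r_s\in[-1,1]$ has conditional mean $\mathbf x_s^\top\mathbf u_{a_s}$ given the past, $\mathbf x_s$ and $a_s$. The noise $\eta_s=r_s-\mathbf x_s^\top\mathbf u_{a_s}$ is therefore conditionally $1$-sub-Gaussian. The algorithm receives the rewards of a round when that round ends. The regret is

$$\mathit{Regret}=\sum_{s=1}^N\Big(\max_a\mathbf x_s^\top\mathbf u_a-\mathbf x_s^\top\mathbf u_{a_s}\Big).$$

An *adaptive* environment may choose $\mathbf x_s$ from the hidden vectors and the whole past, including rewards not yet released. An *oblivious* environment fixes all contexts and reward distributions in advance and draws the rewards independently.

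We next define the rate. Let

$$\lambda=d\wedge\sqrt{N/K},\qquad D=\lambda K,\qquad F(m)=n\sqrt{m(m\wedge K)},\qquad F_*=F(T\wedge dK).$$

Then $R=R(T)=R_1+R_2+R_3$, where

$$R_1=(K^{1/4}\wedge\sqrt\lambda)\sqrt{DN},\qquad R_2=F(T\wedge d),\qquad R_3=F_*\wedge(d^2KF_*^2)^{1/3}.\tag{1}$$

Equivalently, $R_1=\min\{N,\,K^{1/2}N^{3/4},\,K^{3/4}\sqrt{dN},\,d\sqrt{KN}\}$. This term is present even with immediate rewards. The term $R_2$ comes from directions that have never been shown. The term $R_3$ comes from directions that have been shown, but not tried with the actions that later matter.

Fix $\delta\in(0,1)$ and put $\ell=2\ln(10dKN/\delta)$. The symbols $\lesssim$ and $\tilde O$ hide constants and powers of $\ell$, while $O$, $\Omega$ and $\Theta$ hide only constants. We use three standard facts.

**(F1)** Let $X_s\in[0,1]$ be adapted, with conditional means $m_s$. Each of the bounds $\sum X_s\le2\sum m_s+\ell$ and $\sum m_s\le2\sum X_s+2\ell$ holds with probability at least $1-e^{-\ell}$. This follows because $e^{X_s-2m_s}$ and $e^{m_s/2-X_s}$ have conditional mean at most one.

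**(F2)** If $\mathbf 0\prec\mathbf A\preceq\mathbf B$, then $\det\mathbf B/\det\mathbf A\ge1+\operatorname{tr}(\mathbf A^{-1}(\mathbf B-\mathbf A))$ and $\|\mathbf x\|^2_{\mathbf A^{-1}}\le(\det\mathbf B/\det\mathbf A)\|\mathbf x\|^2_{\mathbf B^{-1}}$.

**(F3)** For $\lambda\ge1$ and at most $N$ vectors in the unit ball, $\ln\det(\mathbf I+\lambda^{-1}\sum\mathbf x\mathbf x^\top)\le d\ell\wedge(N/\lambda)$.

## 3 Proposed Algorithm

If $R\ge N$, every algorithm has regret at most $2R$. We therefore assume $R<N$ here and in Section 4.1. This implies $N>K$ and $\lambda\ge1$. Set

$$\rho=R/D,\qquad\alpha=\sqrt{10d\ell},\qquad\kappa=4\ell^{3/2},\qquad Z=\{1,2,4,\dots\}\cap[1,\alpha].$$

Note that $|Z|\le\ell$. With sums over the steps before round $t$ at which action $a$ was chosen, define

$$\mathbf A_{t,a}=\lambda\mathbf I+\sum\mathbf x_s\mathbf x_s^\top,\qquad L_{t,a}(\mathbf w)=\lambda\|\mathbf w\|^2+\sum(\mathbf x_s^\top\mathbf w-r_s)^2.$$

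The *uncertainty* of action $a$ at a step $s$ of round $t$ is $c_{s,a}=\|\mathbf x_s\|_{\mathbf A_{t,a}^{-1}}$. LinUCBHC changes LinUCB in three ways.

**Hindsight constraints.** An adaptive environment can align a context with past noise, but not with future noise. We therefore re-estimate the payoff of every past context from later rewards.

For each step $s$ and scale $z\in Z$, the action $a=a_s$ opens a *probe*. The probe holds a residual $\mathbf v$, initially $\mathbf x_s$, and a value $\hat r$, initially $0$. Each observation $(\mathbf x,r)$ of action $a$ from step $s$ onward, including step $s$ itself, updates the probe by

$$h=\frac{z^2\,\mathbf x^\top\mathbf A^{-1}\mathbf v}{1+z^2\,\mathbf x^\top\mathbf A^{-1}\mathbf x},\qquad\mathbf v\leftarrow\mathbf v-h\mathbf x,\qquad\hat r\leftarrow\hat r+hr.\tag{2}$$

Here $\mathbf A=\mathbf A_{t,a}$, where $t$ is the round of the observation. This recursion is a form of the online decorrelation of Deshpande et al. [8]. At the end of every round, each probe adds the permanent constraint

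$$|(\mathbf x_s-\mathbf v)^\top\mathbf w-\hat r|\le\sqrt{2\ell}\,z\,c_{s,a}.\tag{3}$$

Let $C_{t,a}$ be the set cut out by the constraints of action $a$ added before round $t$. The estimate $\mathbf w_{t,a}$ minimizes $L_{t,a}$ over $C_{t,a}$, and is $\mathbf 0$ if that set is empty. The estimated reward $\tilde r_{s,a}$ is $\mathbf x_s^\top\mathbf w_{t,a}$ clipped to $[-1,1]$.

**Widths that depend on the probability.** Errors are found sooner for an action that is chosen often, so such an action needs a smaller bonus. Put

$$W(c,p)=\min\Big\{\alpha c,\;2\kappa\Big(c+\frac{nc^2}{\rho}+\Big(\frac{c^2}{\rho p}\Big)^{1/3}\Big)\Big\},\qquad W(c,0)=\alpha c,$$

and write $W_{s,a}=W(c_{s,a},p_{s,a})$. We choose $p_s$ so that

$$p_{s,a}>0\quad\Longrightarrow\quad\tilde r_{s,a}+W_{s,a}=\max_{a'}(\tilde r_{s,a'}+W_{s,a'}).\tag{4}$$

The function $W(c,\cdot)$ is continuous and non-increasing. Hence (4) is the optimality condition for maximizing the concave function $\sum_a\int_0^{p_a}(\tilde r_{s,a}+W(c_{s,a},y))\,dy$ over the simplex, and a solution exists. The rule is related to inverse gap weighting [2, 9] and to counterfactual confidence bounds [15].

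**Shared exploration.** One matrix $\mathbf G$ records the directions in which all actions have been tried. It is updated inside a round, before the rewards arrive, as the matrices of LinUCBPR [11] are.

> **Algorithm 1** LinUCBHC under the piled-reward setting
>
> Initialize $\mathbf G\leftarrow\lambda\mathbf I$. For $t=1,\dots,T$:
>
> 1. Compute $\mathbf w_{t,a}$ for every action $a$.
> 2. For each step $s$ of the round, observe $\mathbf x_s$ and draw $a_s\sim p_s$, where $p_s$ is set as follows.
>    - If $\|\mathbf x_s\|^2_{\mathbf G^{-1}}>1/\rho$, the step is *forced*. Let $p_s$ be uniform, and add $\mathbf x_s\mathbf x_s^\top/(2K)$ to $\mathbf G$.
>    - Otherwise, let $p_s$ satisfy (4).
> 3. Receive the rewards. For each step $s$ of the round in order, open its probes and then update all probes of $a_s$ by (2).
> 4. Add the constraints (3).

Each $\mathbf w_{t,a}$ solves a convex quadratic program with at most $2NT\ell$ linear constraints, and each $p_s$ solves a separable concave program. Leaving numerical precision aside, as usual, the running time is polynomial.

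## 4 Theoretical Analysis

### 4.1 Regret for LinUCBHC under the piled-reward setting

Lemmas 1–3 concern a single action, whose index we drop. Let $I_s$ indicate that this action is chosen at step $s$, and put

$$\Gamma=\ln\det(\mathbf A_{T+1}/\lambda),\qquad\beta=2\lambda+4\Gamma+4\ell.$$

By (F3), $\beta\le\alpha^2$. Applying (F3) to each action with its own number of steps gives

$$\sum_a\Gamma_a\le dK\ell\wedge(N/\lambda)\le D\ell,\qquad\sum_a\beta_a\le10D\ell.\tag{5}$$

**Lemma 1.** *(a) At the start of round $t$, the residuals of the probes of scale $z$ satisfy $\sum\mathbf v\mathbf v^\top\preceq\mathbf A_t/z^2$.*

*(b) With probability at least $1-2N\ell e^{-\ell}$, we have $\mathbf u\in C_t$ for all $t$.*

*Proof.* (a) By the Sherman–Morrison formula, (2) multiplies every residual by $\mathbf P=\mathbf A(\mathbf A+z^2\mathbf x\mathbf x^\top)^{-1}$. Suppose that $\mathbf M=\sum\mathbf v\mathbf v^\top\preceq\mathbf A/z^2$. Opening a probe and updating replaces $\mathbf M$ by

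$$\mathbf P(\mathbf M+\mathbf x\mathbf x^\top)\mathbf P^\top\preceq z^{-2}\mathbf A(\mathbf A+z^2\mathbf x\mathbf x^\top)^{-1}\mathbf A\preceq\mathbf A/z^2.$$

Since $\mathbf A_t$ is non-decreasing, the claim follows by induction.

(b) The number $h$ in (2) minimizes $\|\mathbf v-h\mathbf x\|^2_{\mathbf A^{-1}}+h^2/z^2$. Comparing with $h=0$ shows that the update lowers $\|\mathbf v\|^2_{\mathbf A^{-1}}$ by at least $h^2/z^2$. Growth of $\mathbf A$ can only lower it further. So the coefficients of the probe $(s,z)$ satisfy $\sum h^2\le z^2c_s^2$.

At $\mathbf w=\mathbf u$, the left side of (3) equals $|\sum h\eta|$, and each $h$ is determined before its noise $\eta$ is drawn. By the maximal inequality for sub-Gaussian martingales, this sum ever exceeds $\sqrt{2\ell}zc_s$ with probability at most $2e^{-\ell}$. A union bound over $s$ and $z$ completes the proof. ∎

The next lemma shows that the estimate moves little at every time scale. The proof uses the method of mixtures [1].

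**Lemma 2.** *Fix $1=t_0<t_1<\dots<t_k\le T$. Outside an event of probability $e^{-\ell}$, if $\mathbf u\in C_T$, then*

$$\sum_{i<k}\|\mathbf w_{t_{i+1}}-\mathbf w_{t_i}\|^2_{\mathbf A_{t_i}}+\|\mathbf u-\mathbf w_{t_k}\|^2_{\mathbf A_{t_k}}\le\beta.$$

*Proof.* Fix $i$, and write $t=t_i$, $t'=t_{i+1}$ and $\mathbf H=\mathbf A_{t'}-\mathbf A_t$. Let $\mathbf g=\sum I_s\eta_s\mathbf x_s$, summed over rounds $t,\dots,t'-1$. Define

$$f(\mathbf w)=2\mathbf g^\top(\mathbf w-\mathbf u)-\|\mathbf w-\mathbf u\|^2_{\mathbf H},\qquad Y_i=\max_{\mathbf w}\Big(f(\mathbf w)-\tfrac12\|\mathbf w-\mathbf w_t\|^2_{\mathbf A_t}\Big).$$

For each $\mathbf w$, the variable $e^{f(\mathbf w)/2}$ has mean at most one given the rounds before $t$. The same holds for its average over $\mathbf w\sim\mathcal N(\mathbf w_t,2\mathbf A_t^{-1})$, which equals

$$e^{Y_i/2}\sqrt{\frac{\det\mathbf A_t}{\det(\mathbf A_t+2\mathbf H)}}\;\ge\;e^{Y_i/2}\,\frac{\det\mathbf A_t}{\det\mathbf A_{t'}}.$$

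Multiplying over $i$ and applying Markov's inequality gives $\sum_iY_i\le2\Gamma+2\ell$ with probability at least $1-e^{-\ell}$.

Now suppose $\mathbf u\in C_T$, and let $\Psi_t=L_t(\mathbf w_t)-L_t(\mathbf u)$. The sets $C_t$ are convex and decreasing, and every $\mathbf w\in C_t$ satisfies $L_t(\mathbf w)-L_t(\mathbf w_t)\ge\|\mathbf w-\mathbf w_t\|^2_{\mathbf A_t}$. Hence

$$\Psi_{t'}-\Psi_t=L_t(\mathbf w_{t'})-L_t(\mathbf w_t)-f(\mathbf w_{t'})\ge\tfrac12\|\mathbf w_{t'}-\mathbf w_t\|^2_{\mathbf A_t}-Y_i.$$

Sum over $i$, and use $\Psi_1\ge-\lambda$ and $\Psi_{t_k}\le-\|\mathbf u-\mathbf w_{t_k}\|^2_{\mathbf A_{t_k}}$. ∎

We now bound the error $e_s=|\tilde r_s-\mathbf x_s^\top\mathbf u|$. Charging $z^2$ for an error of $z$ uncertainties is also the principle behind Jin's repair sequences [12].

**Lemma 3.** *With probability at least $1-5N\ell e^{-\ell}$, there are numbers $\xi_s\ge0$ such that $\sum_s\xi_s=O(\ell^3\beta)$ and, at every step,*

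$$e_s\le W(c_s,p_s)+2\kappa\rho\,\xi_s.$$

*Proof.* Call step $s$ *$z$-wrong* if $e_s>\kappa zc_s$, and set

$$\omega_s^z=\mathbf 1\{s\text{ is }z\text{-wrong}\}\cdot\min\{z^2c_s^2,\,1/(np_s)\},\qquad\xi_s=\sum_{z\in Z}z^2p_s\omega_s^z.$$

The number $\omega_s^z$ is determined before $a_s$ is drawn. It lies in $[0,1]$ because $e_s\le2$.

*Step 1: the good event.* Put $\mathbf w_t=\mathbf u$ for $t>T$, and let $J=1+\lfloor\log_2T\rfloor\le\ell$. We work on the event of Lemma 1(b). Apply Lemma 2 to the sequences $(1,t)$ and to the progressions $1,1+2^j,1+2\cdot2^j,\dots$ in $[T]$. This gives $e_s\le\sqrt\beta c_s\le\alpha c_s$ for all $s$, and

$$\sum_{t\in[T]:\;2^j\mid t-1}\|\mathbf w_{t+2^j}-\mathbf w_t\|^2_{\mathbf A_t}\le\beta\qquad(0\le j<J).\tag{6}$$

Since $p_s\omega_s^z\le1/n$, (F1) gives, for every $z$ and $t$,

$$\sum_{s\text{ in round }t}I_s\omega_s^z\le2+\ell,\qquad\sum_{s=1}^Np_s\omega_s^z\le2\sum_{s=1}^NI_s\omega_s^z+2\ell.\tag{7}$$

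The total failure probability is at most $(2N\ell+T+J+(T+1)\ell)e^{-\ell}\le5N\ell e^{-\ell}$.

*Step 2: a dyadic decomposition.* Fix $z$, and consider a step $s$ of round $t$ with $I_s=1$. Start at $t'=t+1$. While $t'\le T$, jump from $t'$ to $t''=t'+2^j$, where $2^j$ is the largest power of two dividing $t'-1$. The exponents increase and stay below $J$, so there are at most $J$ jumps. The increments $\mathbf w_{t''}-\mathbf w_{t'}$ add up to $\mathbf u-\mathbf w_{t+1}$.

Let $\mathbf v_{s,t'}$ be the residual of the probe $(s,z)$ at the start of round $t'$. Both $\mathbf w_{t'}$ and $\mathbf w_{t''}$ lie in $C_{t'}$, so (3) gives

$$|(\mathbf x_s-\mathbf v_{s,t'})^\top(\mathbf w_{t''}-\mathbf w_{t'})|\le2\sqrt{2\ell}\,zc_s.$$

Therefore

$$e_s\le c_s\|\mathbf w_{t+1}-\mathbf w_t\|_{\mathbf A_t}+2J\sqrt{2\ell}\,zc_s+\zeta_s,\qquad\zeta_s=\sum_{\text{jumps}}|\mathbf v_{s,t'}^\top(\mathbf w_{t''}-\mathbf w_{t'})|.\tag{8}$$

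By Cauchy–Schwarz, Lemma 1(a) and (6),

$$\sum_{s:I_s=1}\zeta_s^2\le\frac{J}{z^2}\sum_{j<J}\;\sum_{t'\in[T]:\;2^j\mid t'-1}\|\mathbf w_{t'+2^j}-\mathbf w_{t'}\|^2_{\mathbf A_{t'}}\le\frac{J^2\beta}{z^2}.$$

*Step 3: the sum of the $\xi_s$.* By (6), at most $\beta/z^2$ rounds have $\|\mathbf w_{t+1}-\mathbf w_t\|_{\mathbf A_t}>z$. Consider a $z$-wrong step with $I_s=1$ in any other round. Since $\kappa\ge2+2J\sqrt{2\ell}$, (8) forces $\zeta_s>zc_s$, and so $\omega_s^z\le\zeta_s^2$. With (7) we obtain

$$z^2\sum_sp_s\omega_s^z\le2(2+\ell+J^2)\beta+2\ell z^2.$$

If $z^2>\beta$, no step is $z$-wrong and the left side is zero. The left side is thus $O(\ell^2\beta)$ for every $z$, which gives $\sum_s\xi_s=O(\ell^3\beta)$.

*Step 4: the bound at one step.* If $s$ is wrong at no scale, then $e_s\le\kappa c_s$. Otherwise let $z$ be the largest scale at which it is wrong, and put $\epsilon=zc_s$. Then $e_s\le2\kappa\epsilon$, because either $2z\in Z$ or $2z>\alpha$. Moreover,

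$$\xi_s\ge\min\{p_s\epsilon^4/c_s^2,\;\epsilon^2/(nc_s^2)\}.$$

If $\epsilon$ exceeds both $nc_s^2/\rho$ and $(c_s^2/(\rho p_s))^{1/3}$, this gives $\epsilon\le\rho\xi_s$. In all cases, then,

$$\epsilon\le nc_s^2/\rho+(c_s^2/(\rho p_s))^{1/3}+\rho\xi_s.$$

Combining this with $e_s\le\alpha c_s$ proves the lemma. ∎

Call a round *novel* if $\det\mathbf G$ more than doubles during it, and *ordinary* otherwise. The next lemma holds for any parameters $\lambda\ge1$ and $\rho>0$.

**Lemma 4.** *There are at most $4dK\rho\ell$ forced steps and at most $2d\ell$ novel rounds, and there are none if $\rho\le\lambda$. With probability at least $1-dKe^{-\ell}$, every unforced step $s$ of an ordinary round has $c_{s,a}^2\le2(1+\ell)/\rho$ for all $a$. This remains true if $\mathbf A_{t,a}$ is built from the forced steps alone.*

*Proof.* Since $\mathbf G\succeq\lambda\mathbf I$, a forced step requires $\rho>\lambda$. Such a step raises $\ln\det\mathbf G$ by at least $\ln(1+\frac1{2K\rho})\ge\frac1{4K\rho}$. The total increase is at most $d\ell$, which gives both counts.

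For the last claim we use the argument of Ahlswede and Winter [3]. Fix $a$, and at forced steps let $\mathbf X_s=(\frac1{2K}-\mathbf 1\{a_s=a\})\mathbf x_s\mathbf x_s^\top$. For $y\in[0,1]$,

$$\mathbb E\,e^{(1/(2K)-\mathbf 1\{a_s=a\})y}\le\exp\Big(\frac y{2K}-\frac{1-e^{-y}}K\Big)\le1,$$

so the conditional mean of $e^{\mathbf X_s}$ is at most $\mathbf I$. By the Golden–Thompson inequality, $\operatorname{tr}\exp(\sum\mathbf X_s)$ is a supermartingale starting at $d$. Hence, with probability at least $1-de^{-\ell}$, all partial sums satisfy $\sum\mathbf X_s\preceq\ell\mathbf I$.

On this event, $\mathbf G\preceq\mathbf A_{t,a}+\ell\mathbf I\preceq(1+\ell)\mathbf A_{t,a}$ at the start of round $t$. By (F2), an unforced step of an ordinary round has $\|\mathbf x_s\|^2_{\mathbf G^{-1}}\le2/\rho$ for that value of $\mathbf G$. ∎

These lemmas yield the upper bound.

**Theorem 1.** *For all $d,n,T\ge1$, all $K\ge2$ and every adaptive environment, with probability at least $1-\delta$, the regret of LinUCBHC under the piled-reward setting is $O(R\ln^6(dKN/\delta))$, with $R$ defined by (1).*

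*Proof.* Call a pair $(s,a)$ *stable* if $\sum c_{s',a}^2\le1$, summed over the earlier steps $s'$ of the same round with $a_{s'}=a$. Stability is determined before $a_s$ is drawn.

Let $y$ be the same sum taken over all of round $t$. The chosen stable pairs of action $a$ contribute at most $y\wedge2$ to it. By (F2),

$$y\wedge2\le2\ln(1+y)\le2\ln(\det\mathbf A_{t+1,a}/\det\mathbf A_{t,a}).$$

So (F1) and (5) give

$$\sum_{(s,a)\text{ stable}}p_{s,a}c_{s,a}^2\le4D\ell+2\ell.\tag{9}$$

If action $a$ has an unstable pair in round $t$, its determinant more than doubles in that round. This happens for at most $2D\ell$ combinations $(t,a)$.

By Azuma's inequality, the regret exceeds the sum of its conditional means by at most $\sqrt{2N\ell}$. This bound, (9), Lemma 4 and Lemma 3 for all actions hold together with probability at least $1-10dKN\ell e^{-\ell}\ge1-\delta$.

We record two consequences of (1). First, $ND\le R^2$. Second,

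$$R\ge\lambda^2K\ \text{ or }\ R\ge\lambda\sqrt{KN}\quad\Longrightarrow\quad\lambda=d,\tag{10}$$

because for $\lambda<d$ both thresholds equal $N$, whereas $R<N$. In particular, forced steps and novel rounds occur only if $\lambda=d$. There are then at most $4R\ell$ forced steps.

At an unforced step, Lemma 3 and (4) give

$$\max_a\mathbf x_s^\top\mathbf u_a-\sum_ap_{s,a}\mathbf x_s^\top\mathbf u_a\le2\sum_ap_{s,a}W_{s,a}+4\kappa\rho\sum_a\xi_{s,a}.$$

By (5), the last term sums to $O(\kappa\rho D\ell^4)=O(R\ell^{11/2})$.

It remains to sum the widths. Take any set of $M$ pairs, and let $S=\sum p_{s,a}c_{s,a}^2$ over that set. The probabilities in the set sum to at most $M\wedge N$. By the Cauchy–Schwarz and Hölder inequalities,

$$\sum p_{s,a}W_{s,a}\lesssim\min\Big\{\sqrt{dNS},\;\sqrt{(M\wedge N)S}+\frac{nDS}R+\Big(\frac{MS\cdot ND}R\Big)^{1/3}\Big\}.\tag{11}$$

Since $ND\le R^2$, it follows that

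$$M\lesssim nD\ \text{ and }\ nDS\lesssim R^2\quad\Longrightarrow\quad\sum p_{s,a}W_{s,a}\lesssim R.\tag{12}$$

We now go through the unforced steps.

*Novel rounds.* There are $\lesssim m_0=T\wedge d$ of them. If $m_0\le K$, we charge regret $2$ to each of their steps, for a total $\lesssim nm_0=R_2$. Otherwise their pairs have $M\lesssim ndK=nD$ and $S\lesssim nm_0/d$, because $c_{s,a}^2\le1/\lambda=1/d$. Then $nDS\lesssim n^2m_0K=R_2^2$, and (12) applies.

*Ordinary rounds, $T\le K$.* Here $F_*=N>R$, so $R^3\ge R_3^3=d^2KN^2$. Lemma 4 gives $S\lesssim N/\rho=ND/R$. Hence $dNS\lesssim R^2$, and the first bound in (11) suffices.

*Ordinary rounds, $T>K$.* All pairs have $c_{s,a}^2\lesssim\tau=\min\{1/\lambda,1/\rho\}$. Put $m=T\wedge D$. Since $F_*^2=n^2(T\wedge dK)K$,

$$n^2mD\tau\le F_*^2\min\{1,\,d^2K/R\}\le R^2,\tag{13}$$

where the last step uses $R\ge R_3$.

The unstable pairs have $M\lesssim nD$. They lie in $\lesssim m$ rounds, so $S\lesssim nm\tau$. By (13), (12) applies to them.

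The stable pairs have $M\le KN$ and $S\lesssim D\wedge N\tau$. Thus $\sqrt{NS}\lesssim R$. Also $nDS\lesssim R^2$: for $T\ge D$ use $nD^2\le ND$, and for $T<D$ use (13). There are now two cases.

- If $K^{1/4}\le\sqrt\lambda$, then $MS\cdot ND\lesssim KN^2D^2=R_1^4$, so the second bound in (11) is $\lesssim R$.
- Otherwise $R_1=\lambda\sqrt{KN}$, so $\lambda=d$ by (10). The first bound in (11) is then $\lesssim d\sqrt{KN}=R_1$.

In every case the hidden factor in the sum of the widths is $O(\kappa\ell^2)$. The theorem follows. ∎

### 4.2 Lower bound under the piled-reward setting

Following Jin [12], we hide a good action by correlating the context with what is still unknown about the weights. Here a single context serves all actions, and it must not reveal which action it favors. We achieve this with an optimal coupling.

Let $\pi$ be the law on the unit ball of $\mathbb R^b$ with density proportional to $e^{-b\|\boldsymbol\theta\|^2/4}$. We need four of its properties.

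**(P1)** Every law with a log-concave density relative to $\pi$ has covariance at most $(2/b)\mathbf I$.

**(P2)** Every law $\nu$ has a coupling with $\pi$ under which $\mathbb E\|\boldsymbol\theta-\mathbf v\|^2\le(4/b)\,\mathrm{KL}(\nu\|\pi)$.

**(P3)** If $\mathbf v\sim\pi$, then $\mathbb Ee^{\mathbf y^\top\mathbf v}\le e^{\|\mathbf y\|^2/(2b)}$ for all $\mathbf y$.

**(P4)** If $\mathbf v\sim\pi$, then $\mathbb E\|\mathbf v\|^2\ge1-4/b$.

The first two are the Brascamp–Lieb and Talagrand inequalities for a potential that is $(b/2)$-strongly convex on a convex set [5]. Property (P3) holds because $\pi$ is a mixture of uniform laws on spheres of radius at most one. For (P4), the density of $\|\mathbf v\|$ is $y^{b/2-1}$ times an increasing function of $y\in[0,1]$, so $\mathbb E\|\mathbf v\|^2\ge b/(b+4)$.

**The environment.** Take integers $g,k,B,b$ and a number $\Delta>0$ with

$$k\ge2,\qquad gk\le K,\qquad Bb\le d/2,\qquad\Delta\le1/(32\sqrt B).$$

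If $d\ge C_0\ln K$ for a large constant $C_0$, there are unit vectors $\boldsymbol\phi_1,\dots,\boldsymbol\phi_g\in\mathbb R^{\lceil d/2\rceil}$ with pairwise inner products at most $1/2$. Normalized random sign vectors have this property with positive probability.

Form $g$ groups of $k$ actions. For an action $a$ in group $i$, let

$$\mathbf u_a=(\tfrac12\boldsymbol\phi_i,\;2\Delta\boldsymbol\theta_{a,1},\dots,2\Delta\boldsymbol\theta_{a,B}),$$

where the *cells* $\boldsymbol\theta_{a,j}$ are drawn independently from $\pi$. Leftover coordinates and leftover actions get zero weights.

Time is divided into *episodes*, each assigned to a group $i$ and a block $j\in[B]$. Let $\mathcal H$ be the history before the episode, including all rewards and the identities of the actions planted so far. Let $U$ be the set of actions of group $i$ not yet planted in block $j$. For $a\in U$, let $\nu_a$ be the law of $\boldsymbol\theta_{a,j}$ given $\mathcal H$. The environment proceeds as follows.

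1. It *plants* an action $a^\circ$, drawn uniformly from $U$.
2. It draws $\mathbf v$ from the optimal coupling of $\nu_{a^\circ}$ and $\pi$, conditionally on $\boldsymbol\theta_{a^\circ,j}$.
3. Throughout the episode, it shows the context that has $\frac12\boldsymbol\phi_i$ in its first part, $\frac12\mathbf v$ in block $j$, and zeros elsewhere.

An action $a$ of group $i$ has mean $\frac14+\Delta\mathbf v^\top\boldsymbol\theta_{a,j}$. Every other action has mean at most $\frac18+\Delta$, so choosing it costs at least $1/16$. All means lie in $[-\frac12,\frac12]$. The rewards take values $\pm1$, so the KL divergence between rewards with means $\mu$ and $\mu'$ is at most $2(\mu-\mu')^2$.

Given the past, each reward and each draw of $\mathbf v$ involves at most one cell. By induction, the cells are independent given the history. An unplanted cell has a density relative to $\pi$ that is a product of positive affine functions, and is thus log-concave. These conditional laws do not depend on the algorithm, so we may take the algorithm to be deterministic. Finally, $\mathbf v$ has law $\pi$ given $\mathcal H$ and $a^\circ$, so it carries no information about $a^\circ$.

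**Lemma 5.** *There is a constant $C_1$ with the following property. Consider an episode of $L$ steps with $|U|\ge\max\{2,k/2\}$ and $b\ge C_1\ln k$. Suppose that $\Delta^2L\le k/C_1$, or that the episode is a single round. Let $Q$ be the expected number of earlier steps in block $j$ at which an action of group $i$ was chosen. Then the expected regret of the episode is at least*

$$L\Delta\Big(\frac14-\sqrt{\frac{32\Delta^2Q}{kb^2}}\Big).$$

*Proof.* Follow the KL divergence from $\pi$ of the conditional law of one cell, and reset it to zero for good when the cell is planted. Before that, it changes only when a reward involving the cell is drawn. Its expected increase is then the mutual information between the cell and the reward. This is at most twice the conditional variance of the mean reward, and hence at most $4\Delta^2/b$ by (P1). Therefore

$$\mathbb E\sum_{a\in U}\mathrm{KL}(\nu_a\|\pi)\le4\Delta^2Q/b.$$

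With (P2) and (P4), this gives

$$\mathbb E\,\mathbf v^\top\boldsymbol\theta_{a^\circ,j}\ge\mathbb E\|\mathbf v\|^2-\mathbb E\|\mathbf v-\boldsymbol\theta_{a^\circ,j}\|\ge1-\frac4b-\sqrt{\frac{32\Delta^2Q}{kb^2}}.$$

The regret at a step $s$ of the episode is at least $\Delta$ times

$$\mathbf v^\top\boldsymbol\theta_{a^\circ,j}-\mathbf 1\{a_s=a^\circ\}-\max_{a\ne a^\circ}(\mathbf v^\top\boldsymbol\theta_{a,j})_+,$$

where the maximum is over group $i$. Given $\mathcal H$ and $a^\circ$, the vector $\mathbf v$ is independent of the other cells. By (P3), the maximum has mean at most $\sqrt{2\ln k/b}$.

If the episode is a single round, then $a_s$ is a function of $(\mathcal H,\mathbf v)$, and $\Pr(a_s=a^\circ)\le1/2$.

In the other case, condition on $\mathcal H$. Let $P_a$ be the law of the episode given $a^\circ=a$. Let $P_0$ be its law when $\mathbf v\sim\pi$ is independent of all cells. We obtain $P_0$ from $P_a$ by replacing $\boldsymbol\theta_{a,j}$ with an independent copy. This changes only the mean of action $a$, by at most $2\Delta$. By convexity and the chain rule, $\mathrm{KL}(P_0\|P_a)\le8\Delta^2\,\mathbb E_0N_a$, where $N_a$ counts the choices of $a$ in the episode. Pinsker's inequality, averaged over $a\in U$, gives

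$$\Pr(a_s=a^\circ)\le\frac12+\sqrt{\frac{8\Delta^2L}k}.$$

For large $C_1$, the terms $4/b$, $\sqrt{2\ln k/b}$ and, when present, $\sqrt{8\Delta^2L/k}$ total at most $1/4$. ∎

**Theorem 2.** *There is a constant $C_0$ such that the following holds for all $n,T\ge1$, $K\ge2$ and $d\ge C_0\ln K$. Every algorithm has expected regret $\Omega(R)$ in some adaptive environment under the piled-reward setting.*

*Proof.* It suffices to treat the three terms of (1) separately, averaging over random hidden vectors.

*The term $R_1$.* Let $q=d\wedge\sqrt K$, and take

$$g=1,\qquad k=K,\qquad b=\lfloor d/2\rfloor\wedge\lceil C_1\sqrt K\rceil,\qquad B=\lfloor d/(2b)\rfloor\wedge\lceil\lambda/q\rceil.$$

Then $b\ge C_1\ln K$, $b=\Theta(q)$ and $B=\Theta(\max\{1,\lambda/q\})$. Give each block $\lfloor K/2\rfloor$ episodes of length $L=\lceil N/(B\lfloor K/2\rfloor)\rceil$, and stop at step $N$. Let $\Delta^2=c_0\min\{1/B,q^2/L\}$ for a small constant $c_0$.

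Every episode has $Q\le KL/2$ and $\Delta^2L\le c_0q^2\le K/C_1$. Lemma 5 therefore gives regret at least $N\Delta/8$. Moreover, $\Delta^2=\Omega(\min\{1/B,\,q^2BK/N\})$. Recall that $\lambda^2K\le N$.

- If $\lambda\le q$, then $\Delta^2=\Omega(\lambda^2K/N)$.
- If $\lambda>q$, then $q=\sqrt K$ and $\Delta^2=\Omega(q\lambda K/N)$.

In both cases $N\Delta=\Omega(R_1)$.

*The term $R_2$.* We adapt the orthogonal contexts of [6, 10]. Let $m=T\wedge d$, and form $g=\lfloor K/2\rfloor$ disjoint pairs of actions. Assign the coordinates $1,\dots,m$ to the pairs cyclically. For each coordinate, a fair coin selects one action of its pair, which gets weight $\Delta=\lceil m/g\rceil^{-1/2}$ in that coordinate. All other weights are zero.

Round $t\le m$ shows the $t$-th unit vector, and later rounds show $\mathbf 0$. The coin of round $t$ is independent of everything seen before that round ends. The regret is thus at least $nm\Delta/2=\Omega(R_2)$.

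*The term $R_3$.* Let $b_0=\lceil C_1\ln3\rceil$, and take

$$g=T\wedge\lfloor K/2\rfloor,\qquad k=\lfloor K/g\rfloor,\qquad B=\lfloor T/g\rfloor\wedge\lfloor d/(2b_0)\rfloor,\qquad b=\lfloor d/(2B)\rfloor.$$

If $g=T$, then $B=1$ and $b=\lfloor d/2\rfloor$. Otherwise $k\le3$ and $b\ge b_0$. Either way, $b\ge C_1\ln k$. We also have

$$gk=\Theta(K),\qquad Bb=\Theta(d),\qquad gB=\Theta(T\wedge dK),\qquad ng\sqrt B=\Theta(F_*).$$

Give each of the $gB$ combinations of a group and a block one episode, lasting one round. Any remaining rounds show $\mathbf 0$. Set

$$\Delta=\min\{1/(32\sqrt B),\;(kb^2/n)^{1/3}\}.$$

Let $X$ be the expected regret. A step counted in some $Q$ chose an action outside the group being shown, so it cost at least $1/16$. Each step is counted for at most one episode. Hence the values of $Q$ sum to at most $16X$. Lemma 5 and Jensen's inequality give

$$X\ge ngB\Delta\Big(\frac14-\sqrt{\frac{512\,\Delta^2X}{gBkb^2}}\Big).$$

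So either $X\ge ngB\Delta/8$ or $X=\Omega(gBkb^2/\Delta^2)$. Since $\Delta^3\le kb^2/n$, both imply $X=\Omega(ngB\Delta)$. Finally,

$$ngB\Delta=\min\Big\{\frac{ng\sqrt B}{32},\;\big((ng\sqrt B)^2\cdot gk\cdot(Bb)^2\big)^{1/3}\Big\}=\Omega(R_3).\qquad∎$$

Theorem 1 with $\delta=1/(2N)$ and Theorem 2 show that the minimax expected regret is $\tilde\Theta(R)$ whenever $d\ge C_0\ln K$.

Note that $R\le3n\sqrt{dKT}$ when $n\ge d\wedge\sqrt K$. In that range we recover the bound of [11], up to logarithms, without oblivious contexts. For polynomially smaller $n$ and long horizons, Theorem 2 shows that the rate $n\sqrt{dKT}$ cannot be attained with adaptive contexts.

### 4.3 Regret for oblivious contexts

We finally return to the assumption of [10, 11]. Let $\alpha'=1+\sqrt{2\ell}$. We use the following form of [7, Lemma 1]. If the samples of a ridge regression with regularizer one are selected independently of their rewards, then its error at a fixed context is at most $\alpha'$ times the uncertainty, with probability at least $1-2e^{-\ell}$.

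**Theorem 3.** *For oblivious environments, each of the following regret bounds is attained in polynomial time with probability at least $1-\delta$:*

$$\text{(a)}\quad\tilde O\big(\sqrt{dKN}+R(T\wedge dK)\big),\qquad\qquad\text{(b)}\quad\tilde O\big(nd+(dK)^{1/3}N^{2/3}\big).$$

*Proof.* (a) We use levels $j=1,\dots,\lceil\log_2(2N)\rceil$, as in SupLinUCB [4, 7]. For each action, each level keeps a ridge regression on the steps filed under that level. Let $c$ be its uncertainty computed from past rounds. Let $\hat c\le c$ also include the steps filed in the current round.

A step starts at level $1$ with all actions active. At level $j$ it is treated as follows.

1. If an active action has $\alpha'\hat c>2^{-j}$, choose it and file the step under level $j$.
2. Otherwise, if an active action has $\alpha'c>2^{1-j}$, pass the step to a separate copy of LinUCBHC.
3. Otherwise, drop the actions whose estimate is more than $2^{2-j}$ below the best active estimate, and go to the next level. After the last level, choose any active action.

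Without changing the law of the process, we may draw an independent reward table for each level, and one more for the unfiled steps. The steps and actions filed under level $j$ then depend only on the tables of lower levels. So all estimates are within $\alpha'c$ of the truth with probability at least $1-\delta/2$. On this event the best action is never dropped, and every action active at level $j$ has gap at most $2^{4-j}$.

By (F2) and (F3), level $j$ files $\lesssim N\wedge4^jdK$ steps. The filed steps therefore cost $\lesssim\sqrt{dKN}$. The steps that pass all levels cost $O(1)$ in total.

Rule 2 requires $c>2\hat c$. By (F2), some determinant has then grown by a factor of four in the current round. This happens in at most $T'=T\wedge\lceil dK\ell^2\rceil$ rounds. Run LinUCBHC on those rounds with horizon $T'$ and confidence $\delta/2$, padding with zero contexts. By Theorem 1 it has regret $\lesssim R(T')$. Since $R(T)/T$ is non-increasing, $R(T')\lesssim R(T\wedge dK)$.

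(b) Use the forced steps of Algorithm 1 with $\lambda=1$ and $\rho=(N/(dK))^{2/3}$. At other steps, act greedily on the ridge estimates computed from the released forced steps. The forced steps and their actions are independent of the rewards. By Lemma 4, all errors at unforced steps of ordinary rounds are $\lesssim\rho^{-1/2}$. The regret is therefore $\lesssim dK\rho+nd+N\rho^{-1/2}$. ∎

We have $R(T\wedge dK)\le3n(T\wedge dK)\le3\min\{ndK,\,n\sqrt{dKT}\}$. Up to logarithms, bound (a) is thus never worse than those of [10, 11]. It is polynomially better in the example of Section 1.

Bound (b) shows that adaptivity and piles interact. Take $K=T=d^3$ and $n=d^4$, so that $N=d^7$. With piles and oblivious contexts, regret $\tilde O(d^6)$ is attainable by (b). With adaptive contexts and immediate rewards over the same $N$ steps, regret $\tilde O(d^6)$ is attainable by Theorem 1. With both piles and adaptive contexts, Theorem 2 forces regret $\Omega(d^{19/3})$.

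## 5 Conclusion

We have determined, up to logarithmic factors, the minimax regret of the piled-reward setting with per-action weights and adaptive contexts. LinUCBHC attains it in polynomial time by checking past contexts against later rewards and by sharing exploration among the actions. For long horizons, the earlier additive cost $ndK$ of piles falls to $n\sqrt{d(d\wedge K)}+\min\{nK\sqrt d,\,n^{2/3}dK\}$.

The upper bound holds in every dimension, but the matching lower bound needs $d\ge C_0\ln K$. We have not determined the rate in smaller dimensions or optimized the logarithmic factors, and we do not claim that Theorem 3 is tight.
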